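# Minimax-Optimal Data Scaling Law for Meta Learning via Multi-Level Complexity Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

More pre-training data often makes downstream error decay faster. Fukuchi, Hataya, and Matsui (2026b) proved such a law for meta-representation learning. Under two entropy conditions on the feature class, their downstream exponent is within $O(\ln^{-\gamma}m)$ of the ideal exponent $\beta^*$, where $m$ is the sample size per source domain and $\gamma\le1$. We determine the optimal gap, including its leading constant. With $D$ source domains, it is
$$(\kappa+o(1))\max\left\{\frac{1-\beta^*}{\ln m},\ \frac{h(1-\beta^*)^2}{\ln D}\right\}.$$
Here $\kappa$ is the log-ratio of the two constants in the approximation assumption, and $h$ is the growth order of the entropy of the feature class. Our upper bound removes one entropy condition and relaxes the other to arbitrary polynomial growth. The matching lower bound holds for every downstream algorithm that fits a head on the learned features. We also find the optimal gap under the original assumptions and give concrete classes satisfying them. When only upper bounds on the approximation error are available, the same algorithm attains a nearly optimal power law.

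## 1 Introduction

A pre-trained representation is useful when it lets a new task be learned from few examples. Empirical scaling laws describe how performance improves with the amount of data (Kaplan et al., 2020). Most theories of shared representations express the benefit of pre-training through an additive error term, leaving the exponent of the downstream sample size unchanged (Maurer et al., 2016; Du et al., 2021).

Fukuchi, Hataya, and Matsui (2026a) gave a condition on a pre-trained model under which the exponent itself improves. Their subsequent paper (2026b), henceforth FHM, supplied a pre-training algorithm, *complexity minimization*. With $n$ downstream examples, it achieves the excess error
$$(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}.$$
To our knowledge, this is the strongest existing end-to-end result of this form.

That result has no accompanying lower bound, so it does not say how fast the exponent can improve. It also requires a small cover of the feature class in a metric defined by the unknown convergence exponents. FHM leave open the construction of feature classes that meet their conditions.

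**Our contribution.** We identify the best possible scaling law in this framework.

- We introduce *multi-level complexity minimization*. It attains the gap displayed in the abstract for every feature class of polynomial entropy, without a cover in the exponent metric (Theorem 2(a)).
- Under the assumptions of FHM, the same algorithm has gap
$$\frac{(\kappa+o(1))(1-\beta^*)}{\ln m}+O\big(D^{-\gamma/(1+\nu\gamma)}\big)\tag{1}$$
at any fixed confidence level, where $\nu$ describes the domain distribution (Theorem 2(b)). Polylogarithmically many domains therefore give order $1/\ln m$ for every $\gamma$.
- We prove matching lower bounds, including the constants of the logarithmic terms (Theorem 4).
- If we assume only that one feature extractor approximates well, the algorithm achieves a power law in $n$, $m$, and $D$ on most domains. All three exponents are optimal (Theorems 3 and 4(c)).
- We give concrete classes satisfying the conditions of FHM (Proposition 5).

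The proofs are in the appendix.

## 2 Problem Formulation

**Notation.** Write $[m]=\{1,\dots,m\}$, $x\vee y=\max\{x,y\}$, and $x\wedge y=\min\{x,y\}$. The covering number $N(\epsilon,S,\rho)$ uses closed balls with centers in $S$. The symbols $c$, $C$, $\lesssim$, and $o(1)$ may depend on the constants in our assumptions and on the ideal exponent, but on nothing else. Risks and exponents are assumed to be measurable functions of the domain.

**Meta-representation learning problem.** A domain is the law $P$ of a pair $(X,Y)\in\mathcal X\times\mathbb R$ whose regression function $g_P(x)=\mathbb E[Y\mid X=x]$ takes values in $[0,1]$. An *environment* is an unknown set $\mathcal P$ of domains with a probability measure $\pi$ on it. The set $\mathcal P$ lies in a known model $\mathcal P^*$.

Source domains $P_1,\dots,P_D$ are drawn independently from $\pi$, and each provides $m$ independent examples. The meta-learner returns a member $\hat\phi$ of a given class $\Phi$ of maps $\mathcal X\to\mathbb R^p$.

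**Downstream regression problem.** The downstream learner receives $\hat\phi$ and $n$ fresh examples from some $P\in\mathcal P$. It returns a head $\hat f_n:\mathbb R^p\to[0,1]$, with excess error
$$\bar E_{\hat\phi}(\hat f_n;P)=\|\hat f_n\circ\hat\phi-g_P\|_{L^2(P)}^2.$$
Throughout, $m\ge8$, $n\ge3$, and $\ln D\le\ln^2m$. The last condition can always be met by discarding domains.

## 3 Multi-Level Complexity Minimization

Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be classes of heads. In complexity minimization, each base-learner reports the level $J$ that best suits its domain. The meta-learner then minimizes the largest report. We keep this division of labor and make three changes.

First, we test the approximation error at every level. The sample size $m$ limits the levels at which this error can be measured. The number of domains $D$ limits the levels at which it generalizes to new domains. A simultaneous test lets the analysis use the highest level that meets both limits.

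Second, we compare a candidate with other feature extractors, as well as with larger heads on the same extractor. This measures its approximation error accurately enough to retain the leading constant.

Third, each comparison may ignore some domains. Ignoring about $2k$ domains divides the entropy cost of $\Phi$ within a domain by $k$.

## 4 Optimal Scaling Laws via Multi-Level Complexity Minimization

**Downstream rate.** Define the approximation error
$$A_J(\phi;P)=\inf_{f\in\mathcal F_J}\|f\circ\phi-g_P\|_{L^2(P)}^2.$$
We always assume that the heads satisfy
$$\ln N(\epsilon,\mathcal F_J,\|\cdot\|_\infty)\le KJ\ln(eJ/\epsilon),\qquad 0<\epsilon\le1.\tag{2}$$
FHM state a Minkowski–Bouligand dimension bound, and their proofs use it in a uniform form that implies (2).

**Ideal downstream rate.** We retain their approximation assumption.

**Assumption 1 (Polynomial approximation).** There are $0<c_\ell<c_u$ and $\bar\alpha<\infty$ such that every $\phi\in\Phi$ and $P\in\mathcal P^*$ have an exponent $\alpha(\phi;P)\in(0,\bar\alpha]$ with
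$$c_\ell J^{-2\alpha(\phi;P)}\le A_J(\phi;P)\le c_uJ^{-2\alpha(\phi;P)}\qquad\text{for all }J\ge1.$$

FHM write this with $\asymp$. Their proof also needs uniform constants, since it applies the assumption to the data-dependent $\hat\phi$. Put
$$\kappa=\ln\frac{c_u}{c_\ell},\qquad \beta(\phi;P)=\frac{2\alpha(\phi;P)}{2\alpha(\phi;P)+1},\qquad \beta_{\mathcal P}(\phi)=\inf_{P\in\mathcal P}\beta(\phi;P).$$
The ideal exponents are $\alpha^*=\sup_{\phi}\inf_{P\in\mathcal P}\alpha(\phi;P)$ and $\beta^*=2\alpha^*/(2\alpha^*+1)$. We exclude the trivial case $\alpha^*=0$.

**Technical assumptions.** Let $\rho_J(\phi,\phi')=\sup_{f\in\mathcal F_J}\|f\circ\phi-f\circ\phi'\|_\infty$ and $\epsilon_J=J^{-2\bar\alpha}$.

**Assumption 2 (Polynomial entropy).** For some $h\in(0,\infty)$ and all $J$, we have $\ln N(\epsilon_J,\Phi,\rho_J)\le KJ^h$.

**Assumption 3 (Domain sampling).** There are $c_\pi,\nu>0$ such that, for all $\phi\in\Phi$ and $\epsilon\in(0,1]$,
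$$\pi\{P:\beta(\phi;P)\le\beta_{\mathcal P}(\phi)+\epsilon\}\ge c_\pi\epsilon^\nu.$$

**Assumption 4 (Sub-gaussian noise).** In every domain, $\mathbb E[e^{\lambda(Y-g_P(X))}\mid X]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

FHM require the mass bound of Assumption 3 around every attained exponent, whereas we need it only near the infimum. In place of Assumption 2, they require that, for all $m$,
$$\sum_{J\le m/\ln m}N\Big(\frac{J\ln m}{m},\Phi,\rho_J\Big)\lesssim m^{(m/\ln m)^{\beta_0}},\qquad \ln N(\ln^{-\gamma}m,\Phi,\rho_\beta)\lesssim\ln m.\tag{3}$$
Here $0<\beta_0<1/(2\bar\alpha+1)$, $\gamma\in(0,1]$, and $\rho_\beta(\phi,\phi')=\sup_{P\in\mathcal P}|\beta(\phi;P)-\beta(\phi';P)|$. By Proposition 5, the first condition implies Assumption 2 with $h<1$, and the second implies
$$\ln N(\epsilon,\Phi,\rho_\beta)\le K\epsilon^{-1/\gamma},\qquad 0<\epsilon\le1.\tag{4}$$

We quote their result for comparison. Our proofs do not use it.

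**Theorem 1 (FHM, main theorem).** Under their assumptions, suppose that $D\gtrsim\ln^{1+\nu\gamma}m$ and $\ln D\lesssim\ln m$. Then there are algorithms with excess error $\lesssim(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$, with probability $1-O(1/m)-O(1/n)$.

**Main result.** One pair of algorithms, defined in Sections 4.1–4.3, achieves all of the following upper bounds.

**Theorem 2 (Main theorem).** Under Assumptions 1–4, for every $P\in\mathcal P$,
$$\bar E_{\hat\phi}(\hat f_n;P)\le C\Big(\frac{n}{\ln n}\Big)^{-\beta^*+\Delta}$$
in each of the following cases.

(a) With probability at least $1-1/m-1/n-1/D$, the bound holds with
$$\Delta=(\kappa+o(1))\max\left\{\frac{1-\beta^*}{\ln m},\ \frac{h(1-\beta^*)^2}{\ln D}\right\},$$
where $o(1)\to0$ as $m\wedge D\to\infty$.

(b) Suppose also that (4) holds for some $\gamma>0$, and let $\delta\in(0,1)$. With probability at least $1-1/m-1/n-\delta$, the bound holds with
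$$\Delta=(\kappa+o(1))\frac{(1-\beta^*)^2\big(2\alpha^*+(h\vee1)\big)}{\ln m}+CD^{-\frac{\gamma}{1+\nu\gamma}}+C\Big(\frac{\ln(1/\delta)}{D}\Big)^{1/\nu},$$
where $o(1)\to0$ as $m\to\infty$.

For $h\le1$ and fixed $\delta$, part (b) is (1). Taking $\delta=1/m$ gives the following comparison.

| Entropy conditions | Number of domains | Theorem 1 | Theorem 2 |
|---|---|---|---|
| (3) | $D\asymp\ln^{1+\nu\gamma}m$ | $O(\ln^{-\gamma}m)$ | $O(\ln^{-\gamma}m)$ |
| (3), $\gamma<1$ | $D\gg\ln^{1+\nu\gamma}m$ | $O(\ln^{-\gamma}m)$ | $o(\ln^{-\gamma}m)$ |
| (3) | $D\gg\ln^{\nu+1/\gamma}m$ | $O(\ln^{-\gamma}m)$ | $(\kappa+o(1))(1-\beta^*)/\ln m$ |
| Assumption 2 only, any $h$ | $D\ge m^{h(1-\beta^*)}$ | not covered | $(\kappa+o(1))(1-\beta^*)/\ln m$ |

Assumption 1 constrains every extractor. For example, it excludes an extractor that discards information needed to compute $g_P$. The next result allows such extractors and also dispenses with Assumption 3.

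**Theorem 3 (One-sided approximation).** Suppose that Assumptions 2 and 4 hold. Suppose that some $\phi^*\in\Phi$ and $\alpha\in(0,\bar\alpha]$ satisfy $A_J(\phi^*;P)\le c_uJ^{-2\alpha}$ for all $J$ and $P\in\mathcal P$. Let $\beta=2\alpha/(2\alpha+1)$ and $\tau\in(0,1)$. For a fresh $P\sim\pi$, with probability at least $1-\tau-1/m-1/n$,
$$\bar E_{\hat\phi}(\hat f_n;P)\lesssim\Big(\frac n{\ln n}\Big)^{-\beta}+\Big(\frac m{\ln^3m}\Big)^{-\beta}+(\tau D)^{-2\alpha/h}.$$

### 4.1 Base-learner

Fix minimum-size $\epsilon_J$-covers $\mathcal N_J$ of $(\mathcal F_J,\|\cdot\|_\infty)$ and $\Phi_J$ of $(\Phi,\rho_J)$. Let $[\phi]_J$ be a nearest point to $\phi$ in $\Phi_J$. For each $J\in[m]$ and $\psi\in\Phi_J$, base-learner $d$ reports
$$\hat E_d(\psi,J)=\min_{f\in\mathcal N_J}\frac1m\sum_{i=1}^m\big(f(\psi(X_i^{(d)}))-Y_i^{(d)}\big)^2.$$

### 4.2 Meta-learner

Set $\eta=1/\ln m$. Define a majorant and an approximation envelope by
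$$V_{J,k}=\frac{4+2\sigma^2}{\eta m}\Big(\ln|\mathcal N_J|+\frac{\ln|\Phi_J|}{k}+\ln(4Dm^2)\Big),\qquad U_J(\alpha)=\big(\sqrt{c_u}J^{-\alpha}+2\epsilon_J\big)^2.$$
For $J\le m$, our assumptions give
$$V_{J,k}\lesssim\Big(J+\frac{J^h}{k}\Big)\frac{\ln^3m}{m}.\tag{5}$$

Let $\operatorname{top}_r$ denote the $r$-th largest entry of a list. The score of $\phi$ at level $J$ is
$$S_J(\phi)=\max_{\substack{J'\in[m],\ \psi\in\Phi_{J'}\\ 1\le k\le(D+1)/2}}\Big\{\operatorname{top}_{2k-1}\big(\hat E_d([\phi]_J,J)-\hat E_d(\psi,J')\big)_{d\in[D]}-V_{J,k}-V_{J',k}\Big\}.$$
Call $(\phi,\alpha)\in\Phi\times[0,\bar\alpha]$ *feasible* if
$$S_J(\phi)\le(1+\eta)U_J(\alpha)\qquad\text{for all }J\in[m].$$
The meta-learner selects a feasible pair $(\hat\phi,\hat\alpha)$ with the largest $\alpha$. Equivalently, it minimizes the associated model complexity $m^{1/(2\alpha+1)}$. If no pair is feasible, it returns any fixed extractor.

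The scores depend on $\phi$ only through $([\phi]_J)_{J\le m}$, which takes finitely many values. Hence the maximum is attained and can be selected measurably. The algorithm uses the model constants $c_u$, $\bar\alpha$, and $\sigma$. It does not use $\alpha^*$, $c_\ell$, $\nu$, $\gamma$, or $n$.

### 4.3 Downstream Algorithm

Let $w_J=(8+4\sigma^2)\ln(2n^2|\mathcal N_J|)/n$. The head $\hat f_n$ is obtained by minimizing
$$\frac1n\sum_{i=1}^n\big(f(\hat\phi(X_i))-Y_i\big)^2+w_J$$
over $J\in[n]$ and $f\in\mathcal N_J$.

## 5 Lower Bounds and Examples

In the lower bounds, the meta-learner is any randomized rule with values in $\Phi$. The downstream learner may see the raw inputs and all pre-training data, and it may return any measurable head.

**Theorem 4 (Optimality).** Fix $0<\alpha^*\le\bar\alpha$, $0<c_\ell<c_u\le1/4$, and $h,\nu,\gamma>0$. There are classes $\Phi$ and $(\mathcal F_J)$, independent of $m,n,D$, that satisfy (2) and Assumption 2 with $K=2$. For these classes, all sufficiently large $m,D$, and every pair of algorithms, the following hold.

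(a) For every $n$ above a threshold depending on $m,D$, there is an environment with ideal exponent $\beta^*$ satisfying Assumptions 1, 3, and 4, with $c_\pi=1/2$. For some $P\in\mathcal P$, with probability at least $1/256$,
$$\bar E_{\hat\phi}(\hat f_n;P)\ge cn^{-\beta^*+\Delta},\qquad \Delta=(\kappa-o(1))\max\left\{\frac{1-\beta^*}{\ln m},\ \frac{h(1-\beta^*)^2}{\ln D}\right\}.$$

(b) The same holds with an environment that also satisfies (4), and with
$$\Delta=\max\left\{(\kappa-o(1))\frac{1-\beta^*}{\ln m},\ cD^{-\gamma/(1+\nu\gamma)}\right\}.$$

(c) Let $n\ge C$ and $1/D\le\tau\le1/32$. There is an environment satisfying the hypotheses of Theorem 3 with $\alpha=\alpha^*$ such that, for a fresh $P\sim\pi$, with probability at least $\tau$,
$$\bar E_{\hat\phi}(\hat f_n;P)\gtrsim n^{-\beta^*}+m^{-\beta^*}+(\tau D)^{-2\alpha^*/h}.$$

The restriction $c_u\le1/4$ permits every $\kappa>0$. Part (b) shows that the order in Theorem 1 is optimal when $\gamma=1$ or $D\asymp\ln^{1+\nu\gamma}m$. Theorem 2 improves that order when $\gamma<1$ and $D\gg\ln^{1+\nu\gamma}m$.

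**Proposition 5 (Feature classes).**

1. Condition (3) implies (4) and Assumption 2 with some $h<1$, for a suitable $K$.
2. Suppose that heads in $\mathcal F_J$ are $CJ^b$-Lipschitz and $\ln N(\epsilon,\Phi,\|\cdot\|_\infty)\lesssim\epsilon^{-r}$. Then Assumption 2 holds with $h=r(b+2\bar\alpha)$.
3. For the same heads, suppose that Assumption 1 holds and $\ln N(\epsilon,\Phi,\|\cdot\|_\infty)\lesssim\ln(e/\epsilon)$. Then (3) holds with $\gamma=1$.
4. If $h<1/(2\bar\alpha+1)$ and $\gamma\le1$, the infinite class $\Phi$ and the environments of Theorem 4(b) satisfy all the assumptions of FHM.

Item 2 covers Hölder balls of feature maps on a cube. Item 3 covers ReLU networks with a fixed architecture, bounded weights, and bounded inputs: for these, (3) follows from Assumption 1. Item 4 gives an unconditional example.

## 6 Related Work

**Meta-representation learning.** Baxter (2000) introduced the task-environment model. Later work treats general shared features (Maurer et al., 2016; Du et al., 2021), linear features (Tripuraneni et al., 2021), kernel features (Meunier et al., 2023), and very small tasks (Aliakbarpour et al., 2024). Theorem 3 has the additive form familiar from this literature. The problem of learning the downstream exponent, and the principle of minimizing head complexity, come from Fukuchi et al. (2026a,b).

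**Adaptation and self-similarity.** Comparing fits across complexity levels is due to Lepskii (1991). Assumption 1 is a self-similarity condition of the kind used for adaptive confidence sets (Picard and Tribouley, 2000; Giné and Nickl, 2010; Nickl and Szabó, 2016). Estimating smoothness to order $1/\ln m$ is a familiar idea there, and Armstrong (2021) studies the cost of the self-similarity constant. Those results concern one function and a fixed approximation scheme. Here a representation must be selected, and it must generalize across domains.

**Proof techniques.** Our order-statistic comparisons are in the spirit of median-of-means tournaments (Lugosi and Mendelson, 2020). The downstream estimator is standard complexity regularization (Barron, 1991), and Lemma 8 is an Occam bound (Blumer et al., 1987). The lower-bound model borrows power-law cell frequencies from Hutter (2021) and parity subtasks from Michaud et al. (2023). Making informative observations rare follows Ehrenfeucht et al. (1989).

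## 7 Conclusion

We determined how fast pre-training can improve the downstream exponent of a frozen representation in the framework of FHM. Polynomial entropy suffices for a gap of order $1/\ln(m\wedge D)$, and multi-level complexity minimization attains the optimal leading constant.

**Limitations.** The algorithm enumerates covers and is not computationally efficient. Optimality is in the worst case over classes satisfying the assumptions, so particular classes may allow faster rates. The lower bounds concern frozen extractors and do not cover fine-tuning of $\hat\phi$. A gap of order $1/\ln m$ changes the error only by a constant factor when $n$ is polynomial in $m$. We do not claim optimality of the logarithmic factors in the risk, or of the leading constant in Theorem 2(b) when $h>1$.

## References

- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. (2024). Metalearning with very few samples per task. *COLT*.
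- Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli*. arXiv:1810.09762.
- Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*.
- Baxter, J. (2000). A model of inductive bias learning. *JAIR*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Information Processing Letters*.
- Du, S., Hu, W., Kakade, S., Lee, J., and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*.
- Fukuchi, K., Hataya, R., and Matsui, K. (2026a). Provable target sample complexity improvements as pre-trained models scale. arXiv:2602.04233.
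- Fukuchi, K., Hataya, R., and Matsui, K. (2026b). Provable data scaling law for meta learning via complexity minimization. arXiv:2606.02008.
- Giné, E., and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics*.
- Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- Lugosi, G., and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *JEMS*.
- Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *JMLR*.
- Meunier, D., Li, Z., Gretton, A., and Kpotufe, S. (2023). Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870.
- Michaud, E., Liu, Z., Girit, U., and Tegmark, M. (2023). The quantization model of neural scaling. arXiv:2303.13506.
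- Nickl, R., and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Processes and their Applications*.
- Picard, D., and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Annals of Statistics*.
- Tripuraneni, N., Jin, C., and Jordan, M. (2021). Provable meta-learning of linear representations. *ICML*.

## A Analyses

**Additional notation.** Let
$$\tilde A_J(\psi;P)=\min_{f\in\mathcal N_J}\|f\circ\psi-g_P\|_{L^2(P)}^2.$$
The two covering properties and the triangle inequality give
$$\big|\tilde A_J([\phi]_J;P)^{1/2}-A_J(\phi;P)^{1/2}\big|\le2\epsilon_J.\tag{6}$$

**Meta-learning and downstream guarantees.** The upper bounds follow from three statements, proved in Appendix B.

**Lemma 6 (Downstream guarantee).** Under Assumption 4, conditionally on $\hat\phi$ and $P$, with probability at least $1-1/n$,
$$\bar E_{\hat\phi}(\hat f_n;P)\lesssim\min_{J\in[n]}\Big\{A_J(\hat\phi;P)+\epsilon_J^2+\frac{J\ln n}{n}\Big\}.$$

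**Proposition 7 (Source-domain guarantee).** Suppose that Assumptions 2 and 4 hold, and that some deterministic $\phi^*\in\Phi$ and $\alpha\in(0,\bar\alpha]$ satisfy
$$\tilde A_J([\phi^*]_J;P)\le U_J(\alpha)\qquad\text{for all }J\in[m],\ P\in\mathcal P.\tag{7}$$
With probability at least $1-1/m$, the following holds simultaneously for all $J,J'\in[m]$ and integers $k\ge1$. For all but at most $4k-4$ indices $d$,
$$\tilde A_J([\hat\phi]_J;P_d)\le T_{J,J',k}:=\frac{(1+\eta)\big(U_J(\alpha)+U_{J'}(\alpha)\big)+2V_{J,k}+2V_{J',k}}{1-\eta}.$$

**Lemma 8 (Unseen domains).** Fix $r\ge0$ and sets $\mathcal B_1,\dots,\mathcal B_M\subseteq\mathcal P$. Let $Z$ be the largest $\pi(\mathcal B_i)$ among the sets with $|\{d:P_d\in\mathcal B_i\}|\le r$, and let $Z=0$ if there is none. For $x\ge0$,
$$\mathbb P\Big\{Z>\frac{2(r+\ln M+x)}D\Big\}\le e^{-x},\qquad \mathbb EZ\le\frac{2(r+\ln M+1)}D.$$

### A.1 Proof of Theorem 2

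Write $a=2\alpha^*$, so that $1-\beta^*=1/(1+a)$.

**Reduction.** Apply Lemma 6 with $J=\lceil(n/\ln n)^{1/(2\alpha(\hat\phi;P)+1)}\rceil$. By Assumption 1, with probability at least $1-1/n$, the excess error is at most $C(n/\ln n)^{-\beta(\hat\phi;P)}$. It therefore suffices to prove $\beta_{\mathcal P}(\hat\phi)\ge\beta^*-\Delta$.

We first verify (7) with $\alpha=\alpha^*$. Choose $\phi_i$ with $\alpha_i:=\inf_{P\in\mathcal P}\alpha(\phi_i;P)\to\alpha^*$. Along a subsequence, the tuple $([\phi_i]_J)_{J\le m}$ is constant. Let $\phi^*$ be any member of this subsequence. By (6), $\tilde A_J([\phi^*]_J;P)\le U_J(\alpha_i)$ along the subsequence, and passing to the limit gives (7). From now on we work on the event of Proposition 7.

**Choice of levels.** Define
$$\Lambda=\min\Big\{\frac{\ln m}{a+1},\frac{\ln D}{h}\Big\}\ \text{ in case (a)},\qquad \Lambda=\frac{\ln m}{a+(h\vee1)}\ \text{ in case (b)}.$$
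In both cases $\Lambda\to\infty$. Put
$$J=\lceil e^{\Lambda-2\sqrt\Lambda}\rceil,\qquad J'=\lceil e^{\Lambda-\sqrt\Lambda}\rceil.$$
In case (a), take $k=\lceil (J')^h\rceil$ and $\theta=1$. In case (b), take $k=1$ and $\theta=h\vee1$.

We have $m\ge e^{(a+\theta)\Lambda}$, and $x\mapsto\ln^3x/x$ is eventually decreasing. Hence (5) gives
$$J^a(V_{J,k}+V_{J',k})\lesssim(J')^{a+\theta}\frac{\ln^3m}{m}\lesssim\Lambda^3e^{-(a+\theta)\sqrt\Lambda}=o(1).$$
Since $\epsilon_J\le J^{-a}$ and $J'/J\to\infty$, we also have $U_J(\alpha^*)=(1+o(1))c_uJ^{-a}$ and $U_{J'}(\alpha^*)=o(J^{-a})$. Thus
$$T:=T_{J,J',k}=(1+o(1))c_uJ^{-a}.$$

Suppose that a domain $P'$ satisfies $\tilde A_J([\hat\phi]_J;P')\le T$. By (6) and Assumption 1,
$$c_\ell J^{-2\alpha(\hat\phi;P')}\le(\sqrt T+2\epsilon_J)^2=(1+o(1))c_uJ^{-a}.$$
Taking logarithms gives $2\alpha(\hat\phi;P')\ge a-(\kappa+o(1))/\ln J$. Now $\ln J\sim\Lambda$, and the increasing map $x\mapsto x/(1+x)$ has derivative $(1-\beta^*)^2$ at $a$. Therefore
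$$\beta(\hat\phi;P')\ge\beta^*-\frac{(\kappa+o(1))(1-\beta^*)^2}{\Lambda},\tag{8}$$
with a deterministic $o(1)$ that does not depend on $P'$.

**Part (a).** For $\psi\in\Phi_J$, define the deterministic set
$$\mathcal B_\psi=\{P'\in\mathcal P:\tilde A_J(\psi;P')>T\}.$$
By Proposition 7, $\mathcal B_{[\hat\phi]_J}$ contains at most $4k-4\le4(J')^h$ of the sampled domains. Apply Lemma 8 with $x=\ln D$ and use $D\ge e^{h\Lambda}$. Outside an event of probability $1/D$,
$$\pi(\mathcal B_{[\hat\phi]_J})\lesssim\frac{(J')^h+\ln D}{D}\lesssim e^{-h\sqrt\Lambda}+\Lambda e^{-h\Lambda}.$$
For large $\Lambda$, this mass is less than $c_\pi\Lambda^{-2\nu}$. Assumption 3 then provides $P'\notin\mathcal B_{[\hat\phi]_J}$ with $\beta(\hat\phi;P')\le\beta_{\mathcal P}(\hat\phi)+\Lambda^{-2}$. Applying (8) to $P'$ proves (a), since $\Lambda^{-2}=o(1/\Lambda)$.

**Part (b).** Since $k=1$, inequality (8) holds for every source domain. Set
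$$\epsilon=\max\left\{\Big(\frac{2K}{c_\pi D}\Big)^{\gamma/(1+\nu\gamma)},\ \Big(\frac{2\ln(1/\delta)}{c_\pi D}\Big)^{1/\nu}\right\}.$$
If $\epsilon>1$, the claim is trivial for a suitable $C$. Otherwise, take a minimum-size $\epsilon$-cover of $(\Phi,\rho_\beta)$.

By Assumption 3 and (4), each center $\psi$ has a source domain with $\beta(\psi;P_d)\le\beta_{\mathcal P}(\psi)+\epsilon$, except with total probability
$$\exp(K\epsilon^{-1/\gamma}-c_\pi D\epsilon^\nu)\le\exp(-c_\pi D\epsilon^\nu/2)\le\delta.$$
For the center $\psi$ nearest to $\hat\phi$ and its domain $P_d$,
$$\beta_{\mathcal P}(\hat\phi)\ge\beta_{\mathcal P}(\psi)-\epsilon\ge\beta(\psi;P_d)-2\epsilon\ge\beta(\hat\phi;P_d)-3\epsilon.$$
Combining this with (8) proves (b). ∎

### A.2 Proof of Theorem 3

The hypothesis and (6) give (7). Let $C_0=2(K+5)$ and
$$y=\min\big\{(n/\ln n)^{1-\beta},\ (m/\ln^3m)^{1-\beta},\ (\tau D/C_0)^{1/h}\big\}.$$
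We must bound the error by $Cy^{-2\alpha}$. This is immediate if $y<1$, because the error is at most one.

Otherwise, take $J=J'=\lfloor y\rfloor$ and $k=\lceil J^h\rceil$. By (5), $T:=T_{J,J,k}\lesssim y^{-2\alpha}$. Define $\mathcal B_\psi$ as above. By Proposition 7 and the expectation bound in Lemma 8,
$$\mathbb P\{P\in\mathcal B_{[\hat\phi]_J}\}\le\frac1m+\frac{2(4J^h+KJ^h+1)}D\le\frac1m+\tau.$$
Outside this event, (6) gives $A_J(\hat\phi;P)\lesssim y^{-2\alpha}$. Also $\epsilon_J^2+J\ln n/n\lesssim y^{-2\alpha}$. Lemma 6 completes the proof. ∎

## B Proofs of Analyses

We use the following standard relative-deviation inequality.

**Lemma 9.** Suppose that Assumption 4 holds. Fix $v:\mathcal X\to[0,1]$ and $\eta\in(0,1]$, and put $R=\|v-g_P\|_{L^2(P)}^2$. Let $\bar W$ be the average of $W=(v(X)-Y)^2-(g_P(X)-Y)^2$ over $r$ independent examples. For $x\ge0$,
$$\mathbb P\{|\bar W-R|>\eta R+x\}\le2\exp\Big(-\frac{\eta rx}{4+2\sigma^2}\Big).$$

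*Proof.* Write $H=v(X)-g_P(X)$ and $\xi=Y-g_P(X)$, so that $W=H^2-2H\xi$. Put $\lambda=\eta/(4+2\sigma^2)$ and $\theta_\pm=\pm\lambda+2\sigma^2\lambda^2$. Since $|\theta_\pm|\le2\lambda\le1/2$,
$$e^{\theta_\pm}-1\le\theta_\pm+\theta_\pm^2\le\lambda(\pm1+\eta).$$
Assumption 4, followed by convexity in $H^2\in[0,1]$, yields
$$\mathbb Ee^{\pm\lambda W}\le\mathbb Ee^{\theta_\pm H^2}\le1+(e^{\theta_\pm}-1)R\le e^{\lambda(\pm1+\eta)R}.$$
Apply the Chernoff bound with each sign. ∎

*Proof of Lemma 6.* Apply Lemma 9 with $\eta=1/2$ to each $f\circ\hat\phi$. By a union bound, with probability at least $1-1/n$,
$$|\bar W(f)-R(f)|\le R(f)/2+w_J\qquad\text{for all }J\in[n],\ f\in\mathcal N_J.$$
Let $\hat J$ be the selected level. For every such $(J,f)$,
$$\tfrac12R(\hat f_n)\le\bar W(\hat f_n)+w_{\hat J}\le\bar W(f)+w_J\le\tfrac32R(f)+2w_J.$$
Finally, $\min_{f\in\mathcal N_J}R(f)\le2A_J(\hat\phi;P)+2\epsilon_J^2$, and $w_J\lesssim J\ln n/n$ by (2). ∎

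*Proof of Proposition 7.* Condition on $P_1,\dots,P_D$. Let $\hat E_d^0$ be the empirical squared loss of $g_{P_d}$. Call $d$ *accurate for* $(\psi,J,k)$ if
$$\big|\hat E_d(\psi,J)-\hat E_d^0-\tilde A_J(\psi;P_d)\big|\le\eta\tilde A_J(\psi;P_d)+V_{J,k}.$$

**Few domains are inaccurate.** If the two-sided bound of Lemma 9 holds for every $f\circ\psi$ with $f\in\mathcal N_J$ and $x=V_{J,k}$, then taking minima shows that $d$ is accurate. So $d$ is inaccurate with probability at most $|\Phi_J|^{-1/k}/(2Dm^2)$.

These events are independent across $d$. The probability that at least $k$ of them occur is at most
$$\binom Dk\frac{1}{|\Phi_J|(2Dm^2)^k}\le\frac1{|\Phi_J|(2m^2)^k}.$$
Sum over $\psi\in\Phi_J$, $k\ge1$, and $J\in[m]$. With probability at least $1-1/m$, every triple $(\psi,J,k)$ has at most $k-1$ inaccurate domains. Assume this event.

**The comparator is feasible.** Fix $J$ and any $(J',\psi,k)$ in the definition of $S_J(\phi^*)$. Among the $2k-1$ domains with the largest differences, at least one is accurate for both $([\phi^*]_J,J,k)$ and $(\psi,J',k)$. For that domain, (7) and $\tilde A_{J'}\ge0$ give
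$$\hat E_d([\phi^*]_J,J)-\hat E_d(\psi,J')\le(1+\eta)U_J(\alpha)+V_{J,k}+V_{J',k}.$$
The $(2k-1)$-th largest difference obeys the same bound. Thus $(\phi^*,\alpha)$ is feasible, and $\hat\alpha\ge\alpha$. Since $U_J$ is nonincreasing in its argument,
$$S_J(\hat\phi)\le(1+\eta)U_J(\alpha)\qquad\text{for all }J\in[m].$$

**The selected extractor approximates well.** Fix $J,J',k$. If $2k-1>D$, then $4k-4\ge D$ and there is nothing to prove. Otherwise, take $\psi=[\phi^*]_{J'}$ in the score. All but at most $2k-2$ domains satisfy
$$\hat E_d([\hat\phi]_J,J)-\hat E_d(\psi,J')\le(1+\eta)U_J(\alpha)+V_{J,k}+V_{J',k}.$$
Discard at most $2k-2$ further domains that are inaccurate for $([\hat\phi]_J,J,k)$ or $(\psi,J',k)$. On the remaining domains, the left side is at least
$$(1-\eta)\tilde A_J([\hat\phi]_J;P_d)-(1+\eta)U_{J'}(\alpha)-V_{J,k}-V_{J',k}.$$
Rearranging proves the claim. ∎

*Proof of Lemma 8.* The number $Q$ of sampled domains in a set of mass $s$ is binomial. Hence
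$$\mathbb P\{Q\le r\}\le e^r\,\mathbb Ee^{-Q}\le e^{r-(1-1/e)Ds}\le e^{r-Ds/2}.$$
A union bound gives the first claim. Integrating over $x$ gives the second. ∎

## C Proofs of Lower Bounds and Examples

Each input will contain two encodings of its label, and an extractor will retain one of them. One encoding is slightly harder to learn, but only on rare inputs.

### C.1 The Model

Let $a=2\alpha^*$ and $\Omega=\mathbb F_2^{\mathbb N}$. Arithmetic on bits is modulo two, and finite strings are padded with zeros.

**Extractors.** Let $\mathcal X$ consist of the tuples $(j,t,z^0,z^1)\in\mathbb N\times\Omega^3$ with $t_i=0$ for $i>j^h$. We call $j$ the *cell*. Identifying $\Omega$ with the Cantor set embeds $\mathcal X$ in $\mathbb R^4$. Define
$$\Phi=\{\phi_u:u\in\Omega\},\qquad \phi_u(j,t,z^0,z^1)=(j,z^{\langle u,t\rangle}).$$

**Schedules.** Fix an integer $L_0\ge2$ with $\kappa/\ln L_0\le a/2$ and $a/L_0\le\kappa$. For integers $L\ge L_0$, put
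$$a_L=a-\frac\kappa{\ln L},\qquad q_L(j)=\begin{cases}j,&j\le L,\\ \lceil L(j/L)^{a/a_L}\rceil,&j>L.\end{cases}$$
Note that $q_L(j)\ge j$. Define
$$\Delta_L=\beta^*-\frac{a_L}{1+a_L}=\frac{\kappa}{(1+a)(1+a_L)\ln L}\sim\frac{\kappa(1-\beta^*)^2}{\ln L}.\tag{9}$$

**Heads.** Let $\chi_{w,r}(z)=z_r+\sum_{i<r}w_iz_i\in\{0,1\}$. The class $\mathcal F_J$ consists of the functions
$$f(j,z)=\begin{cases}1/2,&q(j)>I,\\ 0,&q(j)\le I,\ j\le L,\\ \chi_{w,q(j)}(z),&q(j)\le I,\ j>L,\end{cases}$$
where $I\in[J]$, $L\ge L_0$, $q\in\{\mathrm{id},q_L\}$, and $w\in\Omega$. Extend them by $1/2$ to the rest of $\mathbb R^2$.

These classes are nested. All $L\ge J$ give the same heads, and only $w_1,\dots,w_{J-1}$ matter. Thus $|\mathcal F_J|\le J^22^J\le e^{2J}$, which gives (2).

Every head in $\mathcal F_J$ equals $1/2$ on cells $j>J$. Hence $\rho_J(\phi_u,\phi_{u'})=0$ whenever $u$ and $u'$ agree in their first $\lfloor J^h\rfloor$ coordinates. So, for every $\epsilon>0$,
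$$N(\epsilon,\Phi,\rho_J)\le2^{J^h},\tag{10}$$
which gives Assumption 2.

**Domains.** Let $\mu$ be the law on $\mathbb N$ with $\mu\{j>J\}=4c_uJ^{-a}$ for integers $J\ge1$. A domain is specified by $L\ge L_0$, a string $t$ supported on the first $\lfloor L^h\rfloor$ coordinates, a bit $b$, and $w,w'\in\Omega$. To generate an example, draw $j\sim\mu$.

- If $j\le L$, output $X=(j,0,0,0)$ and $Y=0$.
- If $j>L$, draw a fair bit $Y$. Given $Y$, independently draw $z^b$ uniformly from $\{\chi_{w,j}=Y\}$ and $z^{1-b}$ uniformly from $\{\chi_{w',q_L(j)}=Y\}$. Output $X=(j,t,z^0,z^1)$ and $Y$.

Let $\mathcal P^*$ be the set of these domains. The label is a function of $X$, so Assumption 4 holds. Given a cell $j>L$, each of $z^0$ and $z^1$ is marginally uniform.

Call $\phi_u$ *good* for the domain if $\langle u,t\rangle=b$, and *bad* otherwise. The encoding it retains has schedule $q=\mathrm{id}$ if it is good and $q=q_L$ if it is bad.

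**Lemma 10.** We have $A_J(\phi_u;P)=\frac14\mu\{q(j)>J\}$. Assumption 1 holds, with $2\alpha(\phi_u;P)=a$ for good extractors and $2\alpha(\phi_u;P)=a_L$ for bad ones.

*Proof.* The head with the true parameters and $I=J$ has the stated error. Conversely, consider any head in $\mathcal F_J$ and a cell with $q(j)>J$. If $j\le L$, then $j>J$, so the head equals $1/2$ while $Y=0$. If $j>L$, then $Y$ is a fair bit independent of the first $J$ retained bits, which are all that the head can use. In either case the error on that cell is at least $1/4$. This proves the identity.

For good extractors, it gives $A_J=c_uJ^{-a}$. For bad extractors and $J\le L$,
$$J^{a_L}A_J=c_uJ^{-\kappa/\ln L}\in[c_\ell,c_u].$$
For bad extractors and $J>L$, put $x=L(J/L)^{a_L/a}\ge L$. Then $q_L(j)>J$ exactly when $j>x$, so $A_J=c_u\lfloor x\rfloor^{-a}$. The claim follows from
$$c_ux^{-a}=c_\ell J^{-a_L},\qquad 1\le(x/\lfloor x\rfloor)^a\le(1+1/L)^a\le e^\kappa.\qquad∎$$

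**Environments.** Fix $L$, an integer $1\le B\le L^h$, a number $s\in(0,1]$, and $u^*\in\mathbb F_2^B$. Let $\mathcal P$ contain all domains with this $L$, with $t\in\mathbb F_2^B$, and with $b=\langle u^*,t\rangle$. Under $\pi$, the string $t$ is uniform on $\mathbb F_2^B$ with probability $s$ and is zero otherwise. The strings $w,w'$ are uniform and independent of each other and of $t$.

If the first $B$ bits of $u$ equal $u^*$, then $\phi_u$ is good on all of $\mathcal P$. Thus the ideal exponent is $\beta^*$. Call every other extractor *wrong*. A wrong extractor has exponent $\beta^*-\Delta_L$ on mass $s/2$ and exponent $\beta^*$ on the remaining mass. This has two consequences.

- If $s\ge\Delta_L^\nu$, Assumption 3 holds with $c_\pi=1/2$, even around every attained exponent. A neighborhood of radius $\epsilon<\Delta_L$ has mass at least $s/2\ge\epsilon^\nu/2$, and any other has mass one.
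- If $B\le\Delta_L^{-1/\gamma}$, condition (4) holds. One ball suffices for $\epsilon\ge\Delta_L$, and $2^B$ balls suffice at every radius.

### C.2 Limits of the Two Learners

**Lemma 11.** Draw $u^*$ uniformly from $\mathbb F_2^B$. Every meta-learner returns a wrong extractor with probability at least $1/4$ if either

1. $sD\le B/2$, or
2. $2m\le L^{1+a}$ and $8D\le e^{L/6}$.

*Proof.* For case 1, reveal every source pair $(t_d,b_d)$. Given these pairs, the samples are independent of $u^*$, and $u^*$ is uniform on the solutions of $\langle u^*,t_d\rangle=b_d$. By Markov's inequality, fewer than $B$ of the $t_d$ are nonzero with probability at least $1/2$. There are then at least two solutions, so the conditional error probability is at least $1/2$.

For case 2, consider the reference law in which $z^0$, $z^1$, and $Y$ are independent and uniform on cells $j>L$, with everything else unchanged. It does not depend on $u^*$. Under this law, the error probability is at least $1/2$.

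Fix one source domain. Condition on $t$, $b$, and its $m$ cells, and let $R$ of these cells exceed $L$. An encoding $z^b$ can be generated from a uniform string by overwriting bit $j$ with $Y+\sum_{i<j}w_iz^b_i$. Its first $L$ bits are not overwritten.

The $R$ prefixes of length $L$ are linearly independent except with probability at most $\sum_{i=0}^{R-1}2^{i-L}\le2^{R-L}$. When they are linearly independent, averaging over $w_1,\dots,w_L$ makes the overwritten bits independent and uniform, conditionally on the labels and all bits that were not overwritten. The same argument applies to $z^{1-b}$, using the independent string $w'$.

The law of this domain's sample is therefore within total variation distance
$$2\,\mathbb E2^{R-L}=2^{1-L}(1+4c_uL^{-a})^m\le2^{1-L}e^{L/2}\le2e^{-L/6}$$
of the reference law. Given $u^*$, the $D$ samples are independent, so the total distance is at most $2De^{-L/6}\le1/4$. The error probability is thus at least $1/4$. ∎

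**Lemma 12.** Fix $L,t,b$ and an extractor. Put $a'=a$ if it is good and $a'=a_L$ if it is bad. Draw $w,w'$ independently and uniformly. If $n\ge L^{1+a}$, every downstream algorithm has excess error at least $cn^{-a'/(1+a')}$ with probability at least $1/32$. The constant $c$ does not depend on $L$.

*Proof.* Let $q$ and $\omega\in\{w,w'\}$ be the schedule and string of the retained encoding. Reveal the other string. Set $M=\lceil(2n)^{1/(1+a')}\rceil\ge L$.

By Lemma 10, $\mu\{q(j)>M\}\le M^{-a'}$. The expected number of examples with $q(j)>M$ is therefore at most $M/2$. With probability at least $1/2$, there are at most $M$ of them. Condition on such a sample.

Each example with $j>L$ imposes one affine equation on $\omega$, and the likelihood is constant on the solution set. So $\omega$ is conditionally uniform on that set. Equations with $q(j)\le M$ involve only the first $M$ coordinates. The span of all coefficient vectors thus has dimension at most $2M$.

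Consider a test input with $q(j)>3M$, which implies $j>L$. Its coefficient vector $(z_i)_{i<q(j)}$ is uniform on a space of dimension at least $3M$. It lies outside the observed span with probability at least $1-2^{-M}\ge1/2$. In that case its label is a fair bit given the sample and the retained features, so any head has expected squared error at least $1/4$.

Let $G=\mu\{q(j)>3M\}$, and let $Z\in[0,G]$ be the contribution of these cells to the excess error. We have shown that $\mathbb E[Z\mid\text{sample}]\ge G/8$. Since $Z\le G$, it follows that
$$\mathbb P\{Z\ge G/16\mid\text{sample}\}\ge1/16.$$
Finally, Lemma 10 and $M\le4n^{1/(1+a')}$ give $G\ge4c_\ell12^{-a}n^{-a'/(1+a')}$. ∎

### C.3 Proof of Theorem 4

**Parts (a) and (b).** Suppose that $(L,B,s)$ meets a condition of Lemma 11. Draw $u^*$ uniformly. Draw the target domain from $\mathcal P$ using fresh uniform $t\in\mathbb F_2^B$ and $w,w'\in\Omega$.

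The learned extractor is wrong with probability at least $1/4$. A wrong extractor is bad for the target with probability $1/2$. The target strings $w,w'$ are independent of the pre-training data, so Lemma 12 applies conditionally. For $n\ge L^{1+a}$,
$$\mathbb P\{\bar E_{\hat\phi}(\hat f_n;P)\ge cn^{-\beta^*+\Delta_L}\}\ge\frac14\cdot\frac12\cdot\frac1{32}.$$
By averaging, this also holds for some fixed $u^*$ and some fixed $P\in\mathcal P$. We use three choices of parameters.

*Choice 1.* Take $L=\lceil(2m)^{1/(1+a)}\rceil$ and $B=s=1$. Since $\ln D\le\ln^2m$, case 2 of Lemma 11 applies for large $m$. Assumption 3 and (4) both hold. By (9),
$$\Delta_L\sim\kappa(1-\beta^*)/\ln m.$$

*Choice 2.* Take $B=2D$, $L=\lceil B^{1/h}\rceil$, and $s=1$. Case 1 of Lemma 11 applies, Assumption 3 holds, and
$$\Delta_L\sim\kappa h(1-\beta^*)^2/\ln D.$$

*Choice 3.* Let $L\ge L_0$ be the smallest integer with $\Delta_L\le(4D)^{-\gamma/(1+\nu\gamma)}$. Take $s=\Delta_L^\nu$ and $B=\lfloor\Delta_L^{-1/\gamma}\rfloor$. For large $D$, (9) gives $\Delta_L\asymp D^{-\gamma/(1+\nu\gamma)}$ and $B\le L^h$. Assumption 3 and (4) hold. Moreover,
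$$sD\le\tfrac14\Delta_L^{-1/\gamma}\le B/2,$$
so case 1 of Lemma 11 applies.

Choices 1 and 2 prove (a). Choices 1 and 3 prove (b).

**Part (c).** We obtain each term from a separate environment and then use the one with the largest term.

For $n^{-\beta^*}$, take $L=L_0$ and $B=s=1$. Lemma 12 applies whichever extractor is returned, and $1/32\ge\tau$.

For the other two terms, modify the domains by making $z^{1-b}$ uniform and independent of everything else on cells $j>L$. We still have $A_J(\phi_{u^*};P)=c_uJ^{-a}$, so the hypotheses of Theorem 3 hold. The proof of Lemma 11 remains valid, with only one encoding to treat in case 2.

A bad extractor now carries no information about the label on cells $j>L$. Every head on it has error at least $\mu\{j>L\}/4=c_uL^{-a}$. Under either condition of Lemma 11, the learned extractor is bad for a fresh $P\sim\pi$ with probability at least $s/8$.

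Choice 1 gives the term $m^{-\beta^*}$. For the last term, take
$$s=8\tau,\qquad B=\lceil16\tau D\rceil,\qquad L=L_0\vee\lceil B^{1/h}\rceil.$$
Then $sD\le B/2$, and $L^{-a}\gtrsim(\tau D)^{-a/h}$ because $\tau D\ge1$. In each case, averaging provides a fixed $u^*$. ∎

### C.4 Proof of Proposition 5

**Item 1.** Given $J$, take the smallest $m\ge3$ with $m/\ln m\ge2J^{1+2\bar\alpha}$. Then $J\ln m/m\le\epsilon_J/2$, and (3) gives
$$\ln N(\epsilon_J,\Phi,\rho_J)\lesssim J^{(1+2\bar\alpha)\beta_0}\ln(eJ).$$
Since $(1+2\bar\alpha)\beta_0<1$, Assumption 2 holds with some $h<1$. For (4), apply the second condition in (3) with $m=\lceil\exp((2/\epsilon)^{1/\gamma})\rceil$.

**Item 2.** Use $\rho_J(\phi,\phi')\le CJ^b\|\phi-\phi'\|_\infty$ and a sup-norm cover of radius $J^{-b-2\bar\alpha}/C$.

**Item 3.** By the same inequality, every covering number in the first condition of (3) is polynomial in $m$. That condition therefore holds for every $\beta_0>0$.

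For the second condition, suppose that $\rho_J(\phi,\phi')\le\sqrt{c_\ell}J^{-\bar\alpha}$. Assumption 1 and the triangle inequality give $A_J(\phi';P)\le4A_J(\phi;P)$, and likewise with $\phi,\phi'$ exchanged. Taking logarithms in Assumption 1 yields
$$|\beta(\phi;P)-\beta(\phi';P)|\le2|\alpha(\phi;P)-\alpha(\phi';P)|\le\frac{\kappa+\ln4}{\ln J}.$$
Take $J=\lceil e^{(\kappa+\ln4)/\epsilon}\rceil$. A sup-norm cover of radius $\sqrt{c_\ell}J^{-\bar\alpha-b}/C$ is then an $\epsilon$-cover in $\rho_\beta$. Its log-cardinality is $O(\ln J)=O(1/\epsilon)$, as required.

**Item 4.** Take $\beta_0=h$. By (10), the sum in (3) is at most
$$m\,2^{(m/\ln m)^h}\lesssim m^{(m/\ln m)^h}.$$
Choices 1 and 3 satisfy (4), which gives the second condition in (3). The classes $\mathcal F_J$ are finite, so they satisfy the dimension bound of FHM. The approximation, noise, and domain-sampling assumptions were verified in Section C.1. ∎
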